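# The Time Needed to Beat Opponents With Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many rounds the full-information player needs to win a partial-information game on a graph against every opponent with at most $k$ memory states. The game is fixed, strategies are deterministic, and the player knows $k$. For reachability objectives, we prove that if she wins for every $k$, then polynomially many rounds in $k$ suffice. The optimal number of rounds is either bounded or at least linear, and its exponent need not be an integer. For every rational $\gamma\ge1$, we construct a game with one hidden bit in which it is $\Theta(k^\gamma)$. Our bound on the degree of the polynomial is exponential in the number of private states, and it is optimal in the worst case up to a constant factor. No polynomial bound holds for Büchi or co-Büchi objectives: we give a game that she wins for every $k$, but only by waiting $2^{\Omega(\sqrt k)}$ rounds before the first accepting state.

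## 1 Introduction

A reactive system that cannot meet its specification in all environments may still meet it in all simple ones. Raju, Ehlers and Topcu [14] model this situation as a game on a graph. The environment player $P$ sees only part of the state and has $k$ memory states. The system player $F$ sees the whole state, but she does not know which strategy $P$ uses. She may have to experiment with her opponent before taking a step that she cannot undo.

Experiments take time. A robot that is certain to finish its task eventually is of little use if it must first watch its human co-worker for exponentially many steps. Moreover, a designer rarely knows the right value of $k$ and will want to choose it generously. This raises a question: *in a fixed game, how does the time needed to win grow with the memory granted to the opponent?*

Two classical facts suggest different answers. A $k$-state machine that receives a constant input becomes predictable after $O(k)$ steps. A $k$-state machine can also be a combination lock, which takes exponentially many steps to explore [12]. We show that the exponential behavior never occurs in reachability games that $F$ wins for every $k$. We also show that the linear behavior is only one of many possibilities. For instance, a game with ten states takes $\Theta(k^{3/2})$ rounds.

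### Results, outline and related work.

Call a game *beatable* if, for every $k$, player $F$ has a strategy that wins against all opponents with $k$ memory states. For a reachability game $G$, let $T_G(k)$ be the least number of rounds in which she can guarantee to reach her target. Put

$$\beta=|V^{public}|\cdot\bigl(2^{|V^{private}|}-1\bigr),$$

where $V^{public}$ and $V^{private}$ are the visible and hidden components of the state space. Table 1 lists the results. Constants in asymptotic bounds depend on the game.

*Table 1. The number of rounds needed against memory $k$.*

| Objective of $F$ | Games | Rounds | Result |
|---|---|---|---|
| Reachability | every beatable game | bounded, or between $k$ and $O(k^\beta)$ | Theorem 4 |
| Reachability | every game where $P$ wins from no reachable state | $O(k\log k)$ | Proposition 5 |
| Reachability | one game for each rational $\gamma\ge1$ | $\Theta(k^\gamma)$ | Theorem 10 |
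| Reachability | an infinite family of beatable games | $\Omega(k^{\beta/16})$ | Theorem 11 |
| Büchi, co-Büchi | one beatable game | $2^{\Omega(\sqrt k)}$ until the first accepting state | Theorem 12 |

The polynomial bound rests on *rehearsal*. In a beatable game, $F$ can show her opponent the next part of a winning line while secretly keeping a way out. After $O(k)$ repetitions she can predict his reply, and she may then take that step for real. Rehearsals are nested, but only to a depth determined by the game.

Fractional exponents arise when a failed step is costly but not fatal. If $F$ rehearses such a step $t$ times, then $P$ must spend about $t$ memory states on each new way of surprising her. In the ten-state game, he can force about $k$ attempts of length $t$, or about $k/t$ setbacks of length $k$. The best choice is $t=\sqrt k$. Stacking such trade-offs produces every rational exponent above $1$.

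**Related work.** Kupferman, Lustig, Vardi and Yannakakis [10] introduced synthesis against bounded environments. Other forms of restricted opponents appear in [1, 3]. The closest bounds on the number of rounds are due to Raju, Ehlers and Topcu. They give a bound quadratic in the arena for memoryless opponents [14]. In a closely related transducer model, they give a bound exponential in $k$ for reachability games in which experiments are always safe, and they leave fastest adaptation open [15, Theorem 3 and Section 1]. Their hypothesis concerns a single $k$. Ours concerns all $k$, but allows experiments that lose the game.

Exponential costs in $k$ are familiar from black-box checking [13]. Play against automata in repeated matrix games, including the time needed to learn, is studied in [2, 6, 7]. There the game itself has no state.

We borrow several tools. Belief sets come from [16, 4], Lemma 1 from Moore [12], and the halving method from online learning [11]. Our gates combine the exit move of [14] with the hide-or-run game of [5]. Our towers resemble the Purgatory games of [9]. To our knowledge, the polynomial bound and the growth rates in Table 1 are new.

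## 2 Definitions

### Arenas.

We use the model of [14]. An *arena* is a tuple $\langle V,\Sigma_P,\Sigma_F,\Delta,v_0\rangle$ with a finite state set $V=V^{public}\times V^{private}$, finite action sets, a transition function $\Delta:V\times\Sigma_P\times\Sigma_F\to V$, and an initial state $v_0$.

In a *round* at state $v$, player $P$ chooses $a\in\Sigma_P$. Player $F$ sees $a$ and chooses $b\in\Sigma_F$, and the play moves to $\Delta(v,a,b)$. We write $\mathrm{Succ}(v,a)=\{\Delta(v,a,b):b\in\Sigma_F\}$, and we describe our examples by giving these sets.

### Strategies.

A *$k$-machine* for $P$ is a function $V^{public}\times M\to\Sigma_P\times M$ with $|M|\le k$, together with an initial memory value. In each round it reads the public state, plays an action and updates its memory.

A strategy for $F$ is any function from the play so far, including the current action of $P$, to $\Sigma_F$. Player $F$ sees neither the machine nor its memory value.

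### Objectives and games.

Objectives are stated for $F$. In a *reachability game*, she must visit a target set $R\subseteq V$. We assume that the states of $R$ are absorbing, which does not affect the time of the first visit. A *Büchi* objective asks her to visit a set of accepting states infinitely often. A *co-Büchi* objective asks her to stay in that set from some round on.

For a reachability game $G$, let $T_G(k)$ be the least $t$ such that some strategy of $F$ visits $R$ within $t$ rounds against every $k$-machine. If there is no such $t$, put $T_G(k)=\infty$. There are finitely many $k$-machines up to renaming, so $G$ is beatable exactly when $T_G(k)$ is finite for all $k$. A machine *defeats* a strategy if the resulting play avoids $R$.

We use the standard fact that finite perfect-information reachability games are determined, with positional winning strategies for both players [8]. A positional winning strategy of the reaching player never repeats a position before the target.

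### Lassos.

An *$N$-lasso* is a sequence $y(q),y(f(q)),y(f^2(q)),\dots$, where $f$ maps a set of at most $N$ elements to itself and $y$ is any function on that set.

**Lemma 1.** *Two $N$-lassos that agree on their first $2N$ terms are equal.*

*Proof.* On the disjoint union of the two sets, write $q\sim_i q'$ if the sequences starting at $q$ and $q'$ agree on $i$ terms. Then $q\sim_{i+1}q'$ holds exactly when $y(q)=y(q')$ and $f(q)\sim_i f(q')$. So these equivalences become strictly finer until they stabilize. They have at most $2N$ classes, so they have stabilized by $i=2N$. ∎

## 3 Upper bound on rounds for the full-information player

We first find a set of states to which $F$ can return after each experiment. We then bound the time she needs from this set.

### Every beatable reachability game starts in a haven.

A *belief* is a nonempty set of states with a common public component. There are $\beta$ beliefs. For a belief $S$, an action $a$ and a public state $o$, let $\mathrm{post}(S,a,o)$ consist of the states in $\bigcup_{v\in S}\mathrm{Succ}(v,a)$ with public component $o$.

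For $R\subseteq X\subseteq V$, define a perfect-information game $\Gamma_X$ on beliefs. At a belief $S$:

- if $S$ meets $R$, then $F$ wins;
- if $S$ is disjoint from $X$, then $P$ wins;
- otherwise $P$ chooses $a$, and $F$ chooses a nonempty set $\mathrm{post}(S,a,o)$ as the next belief.

Infinite plays are won by $P$. We call $X$ a *haven* if the following hold for all $v\in X$.

- **(H1)** $\mathrm{Succ}(v,a)$ meets $X$ for every $a\in\Sigma_P$.
- **(H2)** Player $F$ wins $\Gamma_X$ from $\{v\}$.

**Lemma 2.** *The set $W$ of states from which $F$ wins against every memory bound is a haven.*

*Proof.* See Appendix.

### From a haven, polynomially many rounds suffice.

**Lemma 3.** *If $v_0$ lies in a haven, then $T_G(k)\le(2k|V|+2)^\beta$ for all $k$.*

*Proof.* See Appendix.

**Theorem 4.** *Let $G$ be a beatable reachability game. Either $T_G(k)\le|V|$ for all $k$, or*
$$k<T_G(k)\le(2k|V|+2)^\beta\quad\text{for all }k.$$

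*Proof.* Lemmas 2 and 3 give the upper bound. If $F$ can force a visit to $R$ against arbitrary actions of $P$, she can do so within $|V|$ rounds. Otherwise, for each of her strategies, some infinite sequence of actions keeps the play outside $R$. A $k$-machine can play the first $k$ actions of this sequence. ∎

The bound improves considerably when no experiment can lose the game.

**Proposition 5.** *Let $G$ be a reachability game. Suppose that from no state reachable from $v_0$ does a machine, of any size, defeat all strategies of $F$. Then $T_G(k)=O(k\log k)$.*

*Proof.* See Appendix.

## 4 Games with a prescribed rational exponent

### Gates and towers.

In a *gate game*, the public states are a set of *gates* and two absorbing states, $\mathsf{goal}$ and $\mathsf{trap}$. The target is $\{\mathsf{goal}\}\times V^{private}$, and
$$V^{private}=\{\mathsf{hide},\mathsf{run}\},\qquad \Sigma_P=\{\mathsf{wait},\mathsf{exit}\}.$$
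Each gate $g$ has three designated successors, and the next public state is given by this table.

| | $\mathsf{wait}$ | $\mathsf{exit}$ |
|---|---|---|
| $\mathsf{hide}$ | $\mathrm{back}(g)$ | $\mathsf{goal}$ |
| $\mathsf{run}$ | $\mathrm{next}(g)$ | $\mathrm{fall}(g)$ |

Player $F$ chooses the next private state freely. Thus she decides secretly, on arriving at a gate, whether to hide or run there. The initial private state is $\mathsf{hide}$. A round in which she runs and $P$ exits is a *fall*.

A *tower of height $b$* has gates $1,\dots,b$, with $\mathrm{back}(i)=1$ for all $i$ and $\mathrm{next}(i)=i+1$ for $i<b$. Gate $1$ is its *foot*.

A *climb of height $b$* is a sequence $h_1\cdots h_n$ over $\{1,\dots,b\}$ with $h_1=1$, $h_n=b$ and $h_{i+1}\in\{1,h_i+1\}$. Step $i$ is an *ascent* if $i=n$ or $h_{i+1}=h_i+1$. When $F$ passes through a tower against a waiting opponent, the gates she visits form a climb. Its ascents are the rounds in which she runs.

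A word $u$ is an *address* of step $i$ if $h_1\cdots h_i$ is the shortest prefix that contains $u$ as a subsequence. A machine that sees the heights can locate this step with $|u|$ memory values, by matching $u$ greedily. The next lemma shows that a quick climb can be interrupted by a small machine.

**Lemma 6.** *A climb of height $b$ and length $n<\binom{s+b}{b}$ has an ascent with an address of length at most $s$. In particular, every climb has an ascent with an address of length at most $2b\,n^{1/b}$.*

*Proof.* Suppose that no ascent has an address of length at most $s$. We claim that every nonempty non-increasing word $u$ over $\{1,\dots,b\}$ of length at most $s$ is the address of some step $e(u)$. Put $e(u)=0$ for the empty word.

Consider such a word $ug$ with last letter $g$. By induction, $e(u)$ is either $0$ or a step that is not an ascent. The climb therefore continues after $e(u)$ from height $1$, and it later takes every height. So $e(ug)$ exists, and all steps strictly between $e(u)$ and $e(ug)$ have height below $g$.

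From $e(ug)$ we can recover $g$, which is the height of that step. We can also recover $e(u)$: it is the last earlier step of height at least $g$, or $0$ if there is none. Hence $e$ is injective. There are $\binom{s+b}{b}$ non-increasing words of length at most $s$, and $e$ maps them into $\{0,\dots,n-1\}$. This contradicts the bound on $n$.

For the second statement, take $s=\lceil b\,n^{1/b}\rceil$ and use $\binom{s+b}{b}\ge(1+s/b)^b>n$. ∎

The following lemma will limit the number of ways in which a machine can surprise $F$ after $t$ rehearsals.

**Lemma 7.** *Let $M$ be finite, $\varphi:M\to M$ and $Y\subseteq M$. At most $|M|/(t+1)$ elements of $Y$ have the form $\varphi^t(m)$ with $m,\varphi(m),\dots,\varphi^{t-1}(m)\notin Y$.*

*Proof.* The orbits of $m,\varphi(m),\dots,\varphi^t(m)$ first meet $Y$ after different numbers of steps, so these $t+1$ elements are distinct. All these orbits first meet $Y$ at $\varphi^t(m)$. Different elements of $Y$ therefore give disjoint sets of size $t+1$. ∎

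### The tower game.

Let $\gamma>1$ be rational, and put $\lambda=\gamma-1$ and $r_0=1$. As long as $r_j>0$, define
$$b_j=\lceil\lambda/r_j\rceil,\qquad r_{j+1}=b_jr_j-\lambda .$$
Then $0\le r_{j+1}<r_j$. All $r_j$ are integer multiples of $1/q$, where $q$ is the denominator of $\lambda$. So the process stops at some index $d$, and
$$1=r_0>r_1>\dots>r_{d+1}=0,\qquad b_jr_j=\lambda+r_{j+1}.\tag{1}$$
This is the classical Engel expansion $1/\lambda=\sum_{j=0}^{d}1/(b_0\cdots b_j)$.

The gate game $G_\gamma$ has levels $0,\dots,d+1$.

- Level $j\le d$ is a tower of height $b_j$. Level $d+1$ is a single gate $z$.
- From the top gate of tower $j$, $\mathrm{next}$ leads to the foot of tower $j+1$, or to $z$ if $j=d$.
- From every gate of tower $j$, $\mathrm{fall}$ leads to the foot of tower $j-1$, or to $\mathsf{trap}$ if $j=0$.
- Both $\mathrm{back}(z)$ and $\mathrm{fall}(z)$ are the foot of tower $d$, and $\mathrm{next}(z)=\mathsf{goal}$.

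The play starts at the foot of tower $0$. For $\gamma=3/2$, we get $b_0=b_1=1$ and the following ten-state game, which starts at $x$.

| Gate | back | next | fall |
|---|---|---|---|
| $x$ | $x$ | $y$ | $\mathsf{trap}$ |
| $y$ | $y$ | $z$ | $x$ |
| $z$ | $y$ | $\mathsf{goal}$ | $y$ |

### Analysis of the tower game.

Player $F$ rehearses each step of tower $j$ about $k^{r_j}$ times. The opponent then has $O(k^{1-r_j})$ different ways to make her fall from level $j\ge1$. By (1), each such fall costs her $O(k^{\lambda+r_j})$ rounds. The product is $O(k^\gamma)$ at every level. Once the opponent has used up his surprises, the play repeats and she can predict an exit.

**Lemma 8.** $T_{G_\gamma}(k)=O(k^\gamma)$.

*Proof.* See Appendix.

For the lower bound, the opponent lets slow climbs pass and interrupts quick ones. He gains $\Omega(k^\lambda)$ rounds for each memory value that he spends.

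**Lemma 9.** $T_{G_\gamma}(k)=\Omega(k^\gamma)$.

*Proof.* See Appendix.

**Theorem 10.** *For every rational $\gamma\ge1$, there is a reachability game $G$ with two private states and two actions per player such that $T_G(k)=\Theta(k^\gamma)$.*

*Proof.* For $\gamma>1$, use Lemmas 8 and 9.

For $\gamma=1$, take a single gate $z$ with $\mathrm{back}(z)=\mathrm{fall}(z)=z$ and $\mathrm{next}(z)=\mathsf{goal}$. Each strategy of $F$ is kept at $z$ by some sequence of actions, so $T_G(k)>k$. While the play stays at $z$, the actions of a $k$-machine follow a $k$-lasso. By Lemma 1, $F$ can predict them after $2k$ rounds, and she wins by round $2k+2$. ∎

## 5 Lower bounds on rounds for the full-information player

We now show that the degree in Theorem 4 cannot be improved by more than a constant factor, and that the theorem does not extend to Büchi or co-Büchi objectives. Both constructions use towers whose heights are not stored in the arena.

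### The ruler game.

Fix $N,p\ge1$, and let
$$V^{public}=\{0,\dots,N,\mathsf{goal},\mathsf{trap}\},\quad V^{private}=\{0,\dots,p\},\quad \Sigma_P=\{\mathsf{exit},1,\dots,p\}.$$
The initial state is $(0,0)$. The target and the absorbing states are as in gate games. Private value $0$ plays the role of hiding. From a state $(x,i)$ with $0\le x\le N$, the public state changes as follows.

1. On $\mathsf{exit}$, it becomes $\mathsf{goal}$ if $i=0$, and $\mathsf{trap}$ otherwise.
2. On a letter $a$ with $i=0$, it becomes $0$.
3. On a letter $a$ with $i\ne0$, if $x=0$ or $a=i$, it *advances* to $x+1$. Here $N+1$ stands for $\mathsf{goal}$.
4. In all other cases it stays $x$.

In case 1 the private value becomes $0$. In cases 2–4, player $F$ may set it to $0$ or to $a$. In case 4 she may also keep $i$, provided that $i>a$.

**Theorem 11.** *The ruler game $G$ is beatable. With $D=N(2^p-1)+1$, it satisfies*
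$$T_G(k)\ge\binom{\lfloor k/D\rfloor+D}{D}\quad\text{for all }k\ge D.$$
*Hence $T_G(k)=\Omega(k^D)$, where $D\ge\beta/16$.*

*Proof.* See Appendix.

### The commitment game.

Let
$$V^{public}=\{0,1,\mathsf{goal},\mathsf{trap}\},\quad V^{private}=\{\mathsf{hide},\mathsf{run},\mathsf{commit}\},\quad \Sigma_P=\{\mathsf{wait},\mathsf{exit}\}.$$
The play starts at $(0,\mathsf{hide})$, and $\mathsf{goal}$ and $\mathsf{trap}$ are absorbing. At the public states $0$ and $1$, the rules are:

- If the private state is $\mathsf{hide}$, then $\mathsf{wait}$ leads to $0$ and $\mathsf{exit}$ leads to $\mathsf{goal}$.
- Otherwise, $\mathsf{wait}$ leads to $1$ and $\mathsf{exit}$ leads to $\mathsf{trap}$.

Player $F$ chooses the next private state freely, except that $\mathsf{commit}$ is permanent. The accepting states are the goal states, $(0,\mathsf{commit})$ and $(1,\mathsf{commit})$. A play can leave the accepting set only by entering the trap, so the Büchi and co-Büchi objectives coincide.

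**Theorem 12.** *The commitment game is beatable. Let $D=\lfloor\sqrt k\rfloor$, and let $\sigma$ win against all $k$-machines. Against the machine that always waits, $\sigma$ takes at least $2^D-D$ rounds to visit an accepting state.*

*Proof.* See Appendix.

## 6 Conclusion

If the system can reach its target against every memory bound, then a larger bound costs it only polynomially more time. Every rational exponent of at least $1$ occurs, even with one hidden bit. In our examples, the exponent reflects a balance between rehearsing a step and recovering from its failure. For Büchi and co-Büchi objectives, the cost can be superpolynomial in a fixed game.

We have not classified all growth rates. We do not know whether $\log T_G(k)/\log k$ converges for every beatable reachability game. When it does, we do not know whether the limit must be rational, or whether it can be computed from the game.

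## A Proofs

### Proof of Lemma 2.

Clearly $R\subseteq W$. Since $V$ is finite, there is a number $\kappa$ such that, from each state outside $W$, every strategy of $F$ is defeated by some $\kappa$-machine.

We use the following splicing argument. Suppose that a strategy $\sigma$ and a $c$-machine produce a finite play that ends at a state $u\notin W$. Suppose also that the final pair of public state and memory value has not occurred earlier. Choose a $\kappa$-machine, with disjoint memory, that defeats the continuation of $\sigma$ from $u$. Redefine the first machine at the final pair so that it makes the first move of the second machine and continues as that machine. The earlier play is unchanged, so $\sigma$ is defeated by a $(c+\kappa)$-machine.

Suppose that (H1) fails at $v\in W$ for an action $a$. Take a two-state machine that plays $a$ and moves to its second memory value. By splicing, every strategy from $v$ is defeated by a $(2+\kappa)$-machine. This contradicts $v\in W$.

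Suppose that (H2) fails at $v\in W$. Then $P$ has a positional winning strategy $\rho$ in $\Gamma_W$ from $\{v\}$. Consider the machine that stores the previous belief and has one extra initial value. From its memory and the public state, it computes the current belief $S$, initially $\{v\}$, and plays $\rho(S)$. Against any $\sigma$, the actual state lies in $S$, and the beliefs form a play of $\Gamma_W$ that follows $\rho$.

If this play is infinite, no belief meets $R$, so $\sigma$ is defeated. Otherwise it ends in a belief disjoint from $W$. The final pair of public state and memory value is new, because it determines this belief and all earlier beliefs meet $W$. So we can splice. In both cases $\sigma$ is defeated by a $(\beta+1+\kappa)$-machine, contradicting $v\in W$. ∎

### Proof of Lemma 3.

Let $X$ be a haven containing $v_0$. Fix a positional strategy $\tau$ that wins $\Gamma_X$ from every $\{v\}$ with $v\in X$. It wins in fewer than $\beta$ moves.

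**Scripts.** Consider any $k$-machine. A *configuration* is a pair $c=(v,m)\in X\times M$. There are at most $K=k|V|$ configurations.

The *script* of $c$ is the play $S_0a_1S_1\cdots a_\ell S_\ell$ of $\Gamma_X$ from $S_0=\{v\}$ in which $F$ follows $\tau$ and the machine supplies the actions. The machine starts with memory $m$ and reads the public components of the beliefs. Every $S_i$ meets $X$, and $S_\ell$ meets $R$. Let $s_j(c)$ be the prefix of the script with $\min(j,\ell)$ moves.

If the actual play is at $c$ and $F$ knows $s_j(c)$, she can *steer* it to any state in the last belief of $s_j(c)$ within $j$ rounds. Working backwards from that state, she chooses states $u_i\in S_i$ with $u_i\in\mathrm{Succ}(u_{i-1},a_i)$. Along this path the machine reads the same public states as in the script, so it plays the actions $a_i$. The intermediate states may lie outside $X$.

**Procedures.** We construct deterministic procedures $A_0,A_1,\dots$ for $F$ with this property:

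> Started at any configuration, $A_j$ ends at a configuration $c'$ and returns $s_j(c')$.

Each procedure uses only $G$, $k$, the state at which it is called, and the play since that call. Procedure $A_0$ takes no rounds and returns the singleton of the current state.

Given $A_j$, define a *rehearsal* $E_j$ as follows.

1. Call $A_j$. It ends at some $c'$ and returns $s_j(c')$, whose last belief we call $S$.
2. If $S$ meets $R$, return $s_j(c')$, which equals $s_{j+1}(c')$.
3. Otherwise, steer to a state of $S\cap X$, observe the next action of $P$, and move into $X$ by (H1). The observed action is the next action in the script of $c'$, and $\tau$ gives the next belief. Return $s_{j+1}(c')$.

All choices are made by fixed rules. For a given machine, the final configuration $f(c)$ and the returned value $y(c)$ of $E_j$ therefore depend only on its initial configuration $c$. So the values returned by consecutive calls of $E_j$ form a $K$-lasso.

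Procedure $A_{j+1}$ calls $E_j$ exactly $2K$ times. By Lemma 1, the results determine the value that one more call would return. That value is $s_{j+1}(c')$, where $c'$ is the configuration that $A_j$ reaches from the current one. Procedure $A_{j+1}$ now calls $A_j$ and returns the predicted value. This establishes the property for $j+1$.

**Time.** Let $t_j$ be the maximal duration of $A_j$, and put $\theta_j=t_j+j+1$. Then $\theta_0=1$, and $E_j$ takes at most $\theta_j$ rounds. Hence
$$\theta_{j+1}\le 2K\theta_j+\theta_j+1\le(2K+2)\theta_j .$$
Player $F$ calls $A_\beta$, which returns a complete script, and then steers to $R$. This takes at most $\theta_\beta\le(2K+2)^\beta$ rounds. ∎

### Proof of Proposition 5.

Let $X$ consist of $R$ and the reachable states. Then (H1) holds. In $\Gamma_X$, all beliefs that follow a singleton of $X$ are subsets of $X$. If $P$ won from such a singleton, the belief-tracking machine in the proof of Lemma 2 would defeat every strategy. So $X$ is a haven, and we can use the scripts from the proof of Lemma 3.

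Player $F$ maintains the set $H$ of machines, with memory $\{1,\dots,k\}$ and initial value $1$, that agree with the play so far. Each has a script from its current configuration. She selects a script one action at a time. At each step, she takes a most frequent next action among the machines whose scripts agree with the part already selected. She then tries to steer along the selected script to $R$. If $P$ deviates, she completes the round arbitrarily and starts again.

A deviating action was no more frequent than the selected action, so a deviation leaves at most half of $H$. Initially $|H|=(k|\Sigma_P|)^{k|V^{public}|}$. There are therefore $O(k\log k)$ attempts, each of at most $\beta$ rounds. ∎

### Proof of Lemma 8.

**The basic strategy.** Put $t_j=\lceil k^{r_j}\rceil$. Let $w_{j,0}$ be the empty word, and define
$$w_{j,i+1}=(w_{j,i}\,\mathsf{hide})^{t_j}\;w_{j,i}\,\mathsf{run}.\tag{2}$$
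These words list the private states of successive rounds. Against a waiting opponent, $w_{j,i}$ leads from the foot of tower $j$ to its gate $i+1$, or to the next level if $i=b_j$. By (1),
$$|w_{j,b_j}|=O(t_j^{b_j})=O(k^{\lambda+r_{j+1}}).$$

The *sweep from tower $j$* is the word $w_{j,b_j}\cdots w_{d,b_d}\,\mathsf{run}$. It begins with $\mathsf{hide}$. Since the $r_i$ decrease, its length is also $O(k^{\lambda+r_{j+1}})$.

The strategy $\sigma$ starts with the sweep from tower $0$. After a fall to the foot of tower $j$, it abandons the current sweep and starts the sweep from tower $j$. Every sweep ends at the goal or with a fall, and $P$ waits in all its rounds except possibly the last.

**Counting falls.** Fix a $k$-machine. A *fall point* is a pair $(g,m)$ such that, in the play against $\sigma$, a fall occurs at gate $g$ with memory value $m$. We claim that each gate of tower $j$ belongs to at most $k/(t_j+1)$ fall points.

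Let $g$ be gate $i+1$ of that tower. Against a waiting opponent, the word $\mathsf{hide}\,w_{j,i}$ leads from $g$ back to $g$ through a fixed sequence of public states. Let $\varphi$ be the memory update along these rounds. Let $Y$ be the set of memory values with which the machine exits at $g$.

By (2), every run at $g$ directly follows $t_j$ such loops within the same sweep. So the memory value at a fall is some $\varphi^{t_j}(m')\in Y$ with $m',\dots,\varphi^{t_j-1}(m')\notin Y$. Lemma 7 proves the claim.

Since $t_0=k$, tower $0$ has no fall point, and the play never enters the trap. Gate $z$ has at most $k$ fall points. Thus each level $j\in\{1,\dots,d+1\}$ has $O(k^{1-r_j})$ fall points. Each of them is followed by a sweep of length $O(k^{\lambda+r_j})$. The initial sweep, together with one sweep for each fall point, therefore has total length at most some integer $L=O(k^{1+\lambda})$. We can choose $L$ independently of the machine.

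**Exploiting a repetition.** Within $L$ rounds, either the goal is reached or a fall point repeats. A fall point determines the rest of the play. In the second case, the sequence of pairs (state, action of $P$) is therefore an $L$-lasso with a fall in its period.

Player $F$ follows $\sigma$ for $2L$ rounds. If she has not won, Lemma 1 tells her how the play would continue under $\sigma$. Some round between $2L+2$ and $3L+1$ would be a fall. She follows $\sigma$ up to that round, but enters it with private state $\mathsf{hide}$. The public history is unchanged, so $P$ exits and she reaches the goal. Hence $T_{G_\gamma}(k)\le3L+1$. ∎

### Proof of Lemma 9.

Let $\varepsilon=\min_j(4b_j)^{-b_j}$ and $k\ge4$. Suppose that a strategy $\sigma$ reaches the goal within $T\le\varepsilon k^{1+\lambda}/4$ rounds against every $k$-machine.

We build a partial machine, and its play against $\sigma$, in stages. Before each stage, the following conditions hold.

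- The play has fewer than $T$ rounds and ends at the foot of a tower or at $z$.
- The machine has at most $k/2$ memory values.
- The current memory value has no table entry yet for any gate at the current level or above.

We start with the empty play and one memory value.

**A stage at $z$.** The current private state is already determined by the play. The machine waits if it is $\mathsf{hide}$, and exits if it is $\mathsf{run}$. It then moves to a new memory value. The play descends to level $d$, at a cost of $1=k^{r_{d+1}}$ memory values.

**A stage in tower $j$.** Suppose the current memory value were to wait and stay unchanged throughout this tower. Any completion of that table is a $k$-machine, so $\sigma$ would leave the tower through its top. Let $n$ be the length of this climb.

If $n\ge\varepsilon k^{b_jr_j}$, call the climb *slow* and adopt those table entries. The play moves to level $j+1$, and no new memory value is needed.

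Otherwise, Lemma 6 gives an ascent with an address $u$ such that
$$|u|\le2b_j\,n^{1/b_j}\le k^{r_j}/2 .$$
The machine uses the current value and $|u|-1$ new values to match $u$. It waits until the addressed step, exits there, and moves to one more new value. Up to that step, $\sigma$ plays the same climb, so the step is a fall. The cost is at most $k^{r_j}/2$ memory values.

**The conditions are preserved.** A stage adds at most $k/2$ values, so the resulting table extends to a $k$-machine. Since $\sigma$ wins against this machine, the stage did not enter the trap. No stage enters the goal, so the play still has fewer than $T$ rounds. The condition on table entries holds by construction.

It remains to count memory values. The play starts at level $0$ and changes level by one at a time. Each descent from level $j$ can therefore be matched with a separate, earlier slow climb of tower $j-1$. The descent costs at most $k^{r_j}$ values. By (1), the matched climb lasts at least $\varepsilon k^{\lambda+r_j}$ rounds. So the total number of values is at most
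$$1+\frac{T}{\varepsilon k^\lambda}\le1+\frac k4\le\frac k2 .$$

The construction thus continues forever while the play stays shorter than $T$. This is impossible, because each stage adds a round. Hence $T_{G_\gamma}(k)>\varepsilon k^\gamma/4$. ∎

### Proof of Theorem 11.

**The game is beatable.** By Lemma 3, it suffices to show that $X=R\cup\{(x,0):0\le x\le N\}$ is a haven. Rules 1 and 2 give (H1).

For (H2), player $F$ keeps a state with private value $0$ in every belief. She can then answer $\mathsf{exit}$ by moving to the goal. From $\{(x,0)\}$, a letter $a$ leads to $\{0\}\times\{0,a\}$. Now consider a belief $\{x\}\times(\{0\}\cup I)$ with $\emptyset\ne I\subseteq\{1,\dots,p\}$, and a letter $a$.

- If $x=0$ or $a\in I$, she advances, and the new set is $I=\{a\}$.
- Otherwise she stays at $x$, and $I$ becomes $\{a\}\cup\{i\in I:i>a\}$.

The second case strictly increases $\sum_{i\in I}2^i$, so it cannot repeat forever. She therefore reaches the goal.

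**The lower bound.** Define the ruler words, also known as Zimin words, by $Z_1=1$ and $Z_{i+1}=Z_i\,(i+1)\,Z_i$. The word $Z_p$ has length $2^p-1$, and any two equal letters in it have a larger letter between them. Let $\zeta_1\zeta_2\cdots$ be the infinite repetition of $Z_p$.

Give a round height $1$ if its public state is $0$, and otherwise one more than the height of the previous round. Say that $F$ *runs* in a round if her private value is nonzero. Let $\mathcal M$ be a $D$-machine that tracks the height $h$ and plays $\zeta_h$, up to and including the first run at height $D$.

We claim that $F$ cannot reach the goal against $\mathcal M$ without a run at height $D$. Suppose she does, and consider the rounds from her last visit to public state $0$. The advance from $0$ occurs at height $1$. An advance from $x\ge1$ at height $h$ requires the private value $\zeta_h$. She chose this value at a height $h'<h$, no earlier than the preceding advance. Moreover, $\zeta_{h'}=\zeta_h$, and only smaller letters lie between these positions. So $h$ lies in a later copy of $Z_p$ than $h'$. By induction, the advance from $N$ has height at least $N(2^p-1)+1=D$, a contradiction.

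Now let $k\ge D$, and let $\sigma$ win against all $k$-machines. Against $\mathcal M$, the heights up to the first run at height $D$ form a climb, whose ascents are her runs. Put $s=\lfloor k/D\rfloor$. If the climb is shorter than $\binom{s+D}{D}$, Lemma 6 gives an ascent with an address of length at most $s$. A machine with $sD\le k$ values can imitate $\mathcal M$, match this address, and exit at that step. This sends $\sigma$ to the trap, a contradiction.

Finally, $\beta=(N+3)(2^{p+1}-1)\le16N2^{p-1}\le16D$. ∎

### Proof of Theorem 12.

Define heights as in the previous proof. Say that $F$ runs if her private state is not $\mathsf{hide}$.

**The game is beatable.** Let $w_0$ be empty, and let $w_{i+1}=(w_i\,\mathsf{hide})^k\,w_i\,\mathsf{run}$. Player $F$ plays $w_{k+2}$ and then commits.

Within $w_{k+2}$, a run at height $i+1$ directly follows $k$ copies of the loop $\mathsf{hide}\,w_i$. Let $\varphi$ be the memory update along this loop. Let $Y$ be the set of values with which the machine exits at the public state where the loop starts. Lemma 7, with $t=k$, shows that the first exit of a $k$-machine cannot occur at this run.

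So $F$ either reaches the goal or completes $w_{k+2}$ without seeing an exit. In the latter case, the last $k+1$ rounds all have public state $1$, and two of them have the same memory value. The machine has entered a cycle in which it waits for as long as the public state stays $1$. Committing therefore wins.

**The lower bound.** Against the machine that always waits, $\sigma$ must eventually commit. The heights up to its first run at height $D$ thus form a climb, of some length $n$.

A machine with $D^2\le k$ values can track heights up to $D$, match any address of length at most $D$, and exit at the addressed step. Since $\sigma$ avoids the trap against all such machines, Lemma 6 gives $n\ge\binom{2D}{D}\ge2^D$.

Suppose the first accepting state occurs after $t$ rounds. Then $F$ runs in every later round, so $n\le t+D$. Hence $t\ge2^D-D$. ∎
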